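# Worst-Case Bounds for Graph Coloring with Relaxed Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Hoeve showed that iterative refinement of a relaxed decision diagram can color a graph optimally with exponentially fewer nodes than exact compilation. His result concerns one favorable run and one variable ordering. We prove bounds for every run, that is, for every sequence of optimal integer flows that the solver may return. For each $k\ge2$ and $\varepsilon>0$ we construct $k$-chromatic graphs on $n$ vertices whose exact diagrams have $2^{\Omega(n)}$ nodes under every ordering. On these graphs every run of the original procedure has width at most $k+1$ under the Dsatur ordering, the Max-Connected-Degree ordering, and at least a fraction $1-\varepsilon$ of all orderings. No family of graphs has such a gap for all orderings and all runs at once. When both diagrams use the same ordering, the largest possible ratio of their sizes is $\Theta(2^{n/2}/n)$, and we give graphs on which every run attains it. Finally, on bounded-degree bipartite expanders in breadth-first order, every run that separates multiple conflicts per iteration has quasi-polynomial size.

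**Keywords** Graph coloring · Decision diagrams · Column elimination · Worst-case analysis

## 1 Introduction

The chromatic number $\chi(G)$ of a graph $G$ is the least number of independent sets that partition its vertices. Exact methods for computing it include enumeration based on the Dsatur rule [4] and branch-and-price over independent sets [11]. Van Hoeve [6] proposed a method that stores a superset of the independent sets in a relaxed decision diagram. It partitions the vertices by a minimum flow and refines the diagram whenever a flow path contains two adjacent vertices. Karahalios and van Hoeve compared variable orderings for this method experimentally [8] and generalized it under the name column elimination [9]. Brand and Held [3] proved that the linear relaxation on an exact diagram gives the fractional chromatic number.

The main theoretical argument for refinement is Theorem 7 of [6]. For a path on $n$ vertices in a particular ordering, the exact diagram has $\Omega(2^{n/3})$ nodes, while refinement can stop with $O(n)$ nodes. We know of no later strengthening of this theorem, which has two limitations. The exact diagram is large only because of the ordering, as the natural ordering of a path gives width two. Also, the procedure stops early only if it is handed a suitable flow and decomposition. On the same instance it can build exponentially many nodes (Example 1).

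The first limitation alone is easy to remove. Bova and Slivovsky [2] showed that expander graphs force exponential ordered diagrams under every ordering, and Razgon [12] described the size of these diagrams in terms of induced matchings. We use their arguments for exact diagrams. Our subject is the second limitation, which requires control over all optimal flows in all iterations.

**Contributions.** We obtain the following results.

1. We construct graphs of any fixed chromatic number $k\ge2$ on which exact compilation is exponential under every ordering, while every run of the original procedure has linear size under both ordering heuristics of [6] and under all but an $\varepsilon$-fraction of orderings. This is our main result (Theorem 2).
2. For a common ordering we raise the exponent $n/3$ to the optimal $n/2$, and the gap holds in every run (Theorem 3).
3. We bound every run of the multiple-conflict version of [6] on every connected bipartite graph in breadth-first order (Theorem 4). A modified separation rule has width at most three on these inputs (Theorem 5).
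4. We show that some orderings must be excluded in the main result. If every run under every ordering is small, then so are the reduced exact diagrams (Theorem 6).

Like Theorem 7 of [6], these results concern the integer flow model with partitioning constraints. We do not analyze the linear programming phase, the arc redirection heuristic, or the initialization in the implementation of [6].

## 2 Decision Diagrams for Independent Sets

### 2.1 Definitions

Let $G=(V,E)$ be a simple graph on $n$ vertices. Once an ordering is fixed, we identify $V$ with the integer interval $[1,n]$. We write $N(X)$ for the set of vertices with a neighbor in $X$.

A *decision diagram* has layers $1,\dots,n+1$, with a single root in the first layer and a single terminal in the last. A node in layer $g\le n$ has at most one 0-arc and at most one 1-arc, both leading to layer $g+1$. A path *spells* the set of layers that it leaves by a 1-arc. The diagram is *relaxed* if every independent set is spelled by a root-terminal path, and *exact* if, in addition, no other set is. Its *size* is its number of nodes, and its *width* is the largest number of nodes in a layer.

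Nodes carry states, which are sets of eligible vertices. Define
$$\sigma_g(X)=[g,n]\setminus N(X\cap[1,g-1]),$$
$$T_g(S,0)=S\setminus\{g\},\qquad T_g(S,1)=S\setminus(\{g\}\cup N(\{g\})).$$
The transition $T_g$ is monotone in $S$. It maps $\sigma_g(X)$ to $\sigma_{g+1}(X)$ when the label indicates whether $g\in X$.

### 2.2 Size of Exact Diagrams

For a given ordering, the smallest exact diagram is the *reduced* one. Its layer $g$ has one node for each distinct set $\sigma_g(I)$ with $I$ independent [1]. This layer has at most $\min\{2^{g-1},2^{n-g+1}\}$ nodes, so the reduced diagram has size $O(2^{n/2})$.

A graph $H$ is a *$(\Delta,\gamma)$-expander*, where $\gamma>0$, if its degrees are at most $\Delta$ and at least $\gamma|A|$ edges leave each set $A$ of at most half its vertices. The next lemma is the argument of [2] in our notation.

**Lemma 1** *If $G$ has an induced $(\Delta,\gamma)$-expander $H$ on $\nu$ vertices, then under every ordering every exact diagram of $G$ has width at least $2^{\gamma\lfloor \nu/2\rfloor/(2\Delta^2)}$.*

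*Proof* Choose $g$ so that $[1,g-1]$ contains $\lfloor \nu/2\rfloor$ vertices of $H$. At least $\gamma\lfloor \nu/2\rfloor$ edges of $H$ join $[1,g-1]$ to $[g,n]$. Repeatedly select one of these edges $uv$ and discard the at most $2\Delta^2$ edges of $H$ that meet $N(\{u,v\})$. This gives an induced matching with at least $\gamma\lfloor \nu/2\rfloor/(2\Delta^2)$ edges.

Let $X$ and $Y$ be distinct sets of earlier endpoints of the matching, say with $u\in X\setminus Y$, and let $v$ be the partner of $u$. Then $Y\cup\{v\}$ is independent and $X\cup\{v\}$ is not. Hence $X$ and $Y$ lead to different nodes in layer $g$. □

There are infinitely many simple cubic bipartite graphs whose second largest adjacency eigenvalue $\lambda_2$ is at most $2\sqrt2$ [10]. A $d$-regular graph has edge expansion at least $(d-\lambda_2)/2$ [7]. These graphs are therefore $(3,\gamma_0)$-expanders with $\gamma_0=(3-2\sqrt2)/2$.

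### 2.3 Conflict Separation

Refinement starts from the *initial nodes* $o_1,\dots,o_{n+1}$. Node $o_g$ has state $S(o_g)=[g,n]$, and for $g\le n$ both its arcs lead to $o_{g+1}$.

Suppose a root-terminal path spells a set $X$ that is not independent. Let $i$ be the smallest vertex of $X$ with an earlier neighbor in $X$, and let $j$ be the smallest such neighbor. We call $(j,i)$ the *conflict* of the path and $i$ its *position*. This is the conflict that Algorithm 2 of [6] reports when it scans its vector of selected vertices in order.

The following routine, with $s=j$, is Algorithm 1 of [6]. We will also use it with $s=1$.

> **Algorithm 1: Separation from layer $s$.**
>
> **Input:** the nodes $u_1,\dots,u_{n+1}$ and labels $l_1,\dots,l_n$ of a path with conflict $(j,i)$, and $s\in\{1,j\}$.
>
> Set $w_s=u_s$. For $g=s,\dots,i-1$:
> 1. Let $S=T_g(S(w_g),l_g)$.
> 2. If layer $g+1$ has a node with state $S$, call it $w_{g+1}$. Otherwise create $w_{g+1}$ with state $S$. Give it a copy of the 0-arc of $u_{g+1}$ and, if $g+1\in S$, a copy of the 1-arc of $u_{g+1}$.
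> 3. Redirect the $l_g$-arc of $w_g$ to $w_{g+1}$.

A call adds at most one node to each layer. States never change and nodes are never deleted, so our bounds count all nodes ever created. Other calls may take place between recording a path and separating it.

We identify an arc by its tail and its label. An $l$-arc from $u$ in layer $g$ to $v$ is *tight* if $S(v)=T_g(S(u),l)$.

**Lemma 2** *The following hold throughout any sequence of calls.*

1. *The states in layer $g$ are distinct, and each equals $\sigma_g(I)$ for an independent $I\subseteq[1,g-1]$. For $g\le n$, each node has a 0-arc, and it has a 1-arc exactly when its state contains $g$.*
2. *Each $l$-arc from $u$ in layer $g$ to $v$ satisfies $S(v)\supseteq T_g(S(u),l)$. A tight arc never changes its head.*
3. *In a call for a path spelling $X$, we have $\sigma_g(X)\subseteq S(w_g)\subseteq S(u_g)$ for $s\le g\le i$.*

*Proof* Parts 1 and 2 hold initially. Consider a call. Part 2 held when its path was recorded, so $S(u_{g+1})\supseteq T_g(S(u_g),l_g)$ for all $g$. Monotonicity gives $\sigma_g(X)\subseteq S(u_g)$ for all $g$, and then part 3 by induction from $g=s$.

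If $l_g=1$ and $s\le g<i$, then $g\in\sigma_g(X)\subseteq S(w_g)$. So the arc to be redirected exists, and if $S(w_g)=\sigma_g(I)$ as in part 1, then $I\cup\{g\}$ is independent. New states therefore have the required form. Since $S(w_{g+1})\subseteq S(u_{g+1})$, the arcs to be copied exist and their copies satisfy part 2. A redirected arc is tight. If it was tight before, its head is unchanged, because states in a layer are distinct. □

An existing node to which an arc is redirected may have been refined less than the old head. We therefore measure progress by tight arcs, and do not assume that the set of paths shrinks.

**Lemma 3** *A path with conflict $(j,i)$ has a non-tight arc leaving one of the layers $j,\dots,i-1$. Once the path has been separated from layer $s$, some arc leaving a layer below $i$ that was not tight at recording is tight. From then on, the labels $l_s,\dots,l_{i-1}$ lead from $u_s$ along tight arcs to a node without a 1-arc.*

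*Proof* Tight arcs with labels $l_j=1,l_{j+1},\dots,l_{i-1}$ end at a node whose state omits $i$, and this node has no 1-arc. Together with Lemma 2(2), this proves the first and last claims. Let $g\ge s$ be the first layer that the recorded path left by a non-tight arc. Then $g<i$ and $w_g=u_g$, so this arc is tight after the call. □

## 3 Runs of the Refinement Procedure

Model (F) of [6] asks for an integer root-terminal flow of minimum value in which the 1-arcs leaving each layer carry exactly one unit in total. An iteration solves (F) and decomposes the flow *greedily*, as in Algorithm 2 of [6]. Unit paths are removed one at a time, and each takes the 1-arc whenever that arc still carries flow. The sets spelled by these paths partition $V$.

If no path has a conflict, the procedure stops. Otherwise it applies one of the following rules, which is fixed in advance.

- **Single:** separate the first path that has a conflict, with $s=j$. This is the original procedure, Algorithm 3 of [6].
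- **Multiple:** record all paths that have a conflict and separate them in turn, each with $s=j$. This is the rule of [6, Section 7.3].
- **Rooted:** separate the path whose conflict has the smallest position, with $s=1$. This is a modification, although splitting a path from the root is not new in itself (compare [5,9]).

A *run* is an execution in which an arbitrary optimal flow is chosen in each iteration. Its size and width are those of its last diagram.

**Lemma 4** *Every iteration has at most $\chi(G)$ paths. Every run ends with an optimal coloring, and a run of size $M$ has at most $2M+1$ iterations.*

*Proof* By Lemma 2(1,2) and induction on $g$, an independent set $I$ leads to a node in layer $g$ whose state contains $\sigma_g(I)$. The diagram is thus relaxed, and (F) has value at most $\chi(G)$. By Lemma 3, every iteration but the last makes a further arc tight. There are finitely many states and at most two arcs per node, which gives termination and the bound. The last iteration yields a coloring with at most $\chi(G)$ colors. □

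We need one property of the greedy decomposition.

**Lemma 5** *If $v$ is the smallest vertex not covered by the paths removed so far, then $v$ is the smallest vertex of the next path.*

*Proof* The remaining flow uses only 0-arcs before layer $v$, so all of it reaches the same node of layer $v$. The 1-arc of that node carries a unit, and the next path takes it. □

Two ordering heuristics are used in [6]. *Max-Connected-Degree* repeatedly selects a vertex with the most selected neighbors. *Dsatur* colors vertices as it selects them, and selects a vertex whose selected neighbors have the most colors. Both prefer a higher degree in case of a tie. Our results allow the degree to be taken in $G$ or among the unselected vertices, and remaining ties to be broken arbitrarily.

## 4 Linear Size in Every Run

Let $V_1,\dots,V_k$, with $k\ge 2$, be a partition of $V$ into independent sets. An *anchor* is a vertex adjacent to all vertices outside its own class. In this section every class contains an anchor, so $\chi(G)=k$. An independent set that contains an anchor of $V_c$ lies in $V_c$ and has neighborhood $V\setminus V_c$. Separation beyond an anchor therefore creates only one possible state per layer.

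**Lemma 6** *Suppose a path with conflict $(j,i)$ contains an anchor $a\in V_c$ with $a<i$. Then $j\le a$, and its separation has $S(w_g)=V_c\cap[g,n]$ for $a<g\le i$.*

*Proof* Let the path spell $X$. The set $X\cap[1,i-1]$ is independent and contains $a$, so it lies in $V_c$. Vertex $i$ has a neighbor in this set. Thus $i\notin V_c$, so $i$ is adjacent to $a$, and $j\le a$. The separation therefore applies the transition $T_a(\cdot,1)$, which removes $V\setminus V_c$. Conversely, Lemma 2(3) gives $S(w_g)\supseteq\sigma_g(X)=V_c\cap[g,n]$. □

For a given ordering, let $\tau$ be the least index such that $[1,\tau]$ contains an anchor of every class. Let $h$ be the number of non-anchors in $[1,\tau]$.

**Theorem 1** *Suppose every class contains an anchor. If $h=0$, every Single run has width at most $k+1$. For any $h$, every Multiple run has width at most $3k(k+1)\tau2^h$.*

*Proof* Fix a clique $K\subseteq[1,\tau]$ consisting of one anchor from each class.

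*Single.* The separated path is preceded by at most $k-1$ paths, all of which spell independent sets. They leave a vertex of $K$ uncovered. By Lemma 5, the smallest vertex $a$ of the separated path is at most $\tau$, so it is an anchor. Lemma 6 gives $j=a$. Every node created in a layer $g$ thus has one of the $k$ states $V_c\cap[g,n]$. Including $o_g$, the layer has at most $k+1$ nodes.

*Multiple.* Put $M=k+2^h$. For $g\le\tau$, an independent subset of $[1,g-1]$ either contains an anchor or is one of at most $2^h$ sets of non-anchors. By Lemma 2(1), layer $g$ has at most $M$ nodes.

Call an iteration *early* if it has a conflict at a position at most $\tau$. By Lemma 3, each early iteration makes tight a further arc that leaves a layer below $\tau$. So there are at most $2\tau M$ early iterations. Each adds at most $k$ nodes to any layer.

In any other iteration, the vertices of $K$ lie on $k$ different paths. There are at most $k$ paths, so every path contains a vertex of $K$, and this vertex precedes the position of its conflict, if it has one. By Lemma 6, the iteration creates only states $V_c\cap[g,n]$ in layers $g>\tau$. Such a layer therefore has at most
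$$1+k+2k\tau M\le 3k\tau M\le 3k(k+1)\tau2^h$$
nodes. □

The edges between non-anchors play no role in Theorem 1, so we can use them to make exact compilation expensive. This gives the main result.

**Theorem 2** *For every $k\ge2$ and $0<\varepsilon<1$ there are constants $\alpha,C>0$ and an infinite family of $k$-chromatic graphs such that each member, with $n$ vertices, has the following properties.*

1. *Under every ordering, every exact diagram has width at least $2^{\alpha n}$.*
2. *Under every Dsatur ordering, every Max-Connected-Degree ordering, and at least $(1-\varepsilon)\,n!$ orderings in total, every Single run has width at most $k+1$.*
3. *The largest width of a Multiple run is at most $C$ under every Dsatur or Max-Connected-Degree ordering. Under a uniformly random ordering, its expectation is at most $C$.*

*Proof* Let $H$ be a cubic bipartite $(3,\gamma_0)$-expander with $m>3$ vertices on each side, and let $q=\lceil 8k/\varepsilon\rceil$. Take the complete $k$-partite graph with classes of size $qm$. Choose $m$ vertices in $V_1$ and $m$ vertices in $V_2$, and replace the complete bipartite graph between them by $H$. The resulting graph has $n=kqm$ vertices and contains $H$ as an induced subgraph. Part 1 follows from Lemma 1.

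The anchors are the vertices outside $H$, and they are exactly the vertices of maximum degree. Suppose either heuristic has so far selected $t<k$ anchors from distinct classes. The highest score is then $t$, and it is attained exactly by the vertices adjacent to all selected ones. These lie in unused classes and include all anchors of those classes. They all have $t$ selected neighbors, so either degree convention selects an anchor. By induction, $\tau=k$ and $h=0$. Theorem 1 proves the claims about the heuristics.

Now order the vertices uniformly at random. There are $2m$ non-anchors, and each class has at least $(q-1)m$ anchors. If $h\ge t\ge 1$, then for some class at least $t$ non-anchors precede all its anchors. Considering only the relative order of the non-anchors and the anchors of that class, we obtain
$$\Pr[h\ge t]\le k\Big(\frac{2}{q+1}\Big)^t\le k\Big(\frac{\varepsilon}{4k}\Big)^t. \tag{1}$$
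In particular $\Pr[h=0]\ge1-\varepsilon$, which completes part 2.

Since $\varepsilon/(4k)\le1/8$, inequality (1) also gives $\mathbb E[4^h]\le1+k\sum_{t\ge1}2^{-t}=k+1$. The anchors of each class form at least a fraction $1/(2k)$ of $V$, so
$$\Pr[\tau>t]\le k\Big(1-\frac1{2k}\Big)^t.$$
Hence $\mathbb E[\tau^2]$ is bounded in terms of $k$. Part 3 follows from Theorem 1 and $\tau2^h\le\tau^2+4^h$. □

By Lemma 4, the runs in part 2 have $O(n)$ nodes and $O(n)$ iterations. By part 3 and Markov's inequality, all but a fraction $O(1/\log n)$ of the orderings give width at most $\log n$ in every Multiple run.

For a common ordering, Theorem 1 yields the largest possible gap.

**Theorem 3** *For every $n\ge4$ there is an ordered bipartite graph on $n$ vertices whose reduced exact diagram has width at least $2^{\lfloor n/2\rfloor-1}$, while every Single run has width at most $3$ and every Multiple run has width at most $36$. In each of these runs, the ratio of the reduced exact size to the size of the run is $\Omega(2^{n/2}/n)$. For every graph, ordering and run, this ratio is $O(2^{n/2}/n)$.*

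*Proof* Let $m=\lfloor n/2\rfloor-1$. Take the vertices $a,b,x_1,\dots,x_m,y_1,\dots,y_m$ in this order, with the edge $ab$ and the edges $bx_t$, $ay_t$, $x_ty_t$ for all $t$. If $n$ is odd, append a leaf adjacent to $a$. Then $a$ and $b$ are anchors, so Theorem 1 applies with $k=\tau=2$ and $h=0$. The subsets of $\{x_1,\dots,x_m\}$ give $2^m$ distinct states in layer $m+3$.

For the upper bound, a reduced exact diagram has $O(2^{n/2})$ nodes and every run has at least $n+1$. □

## 5 Bipartite Graphs without Anchors

Anchors have high degree. We next give bounds that also apply to sparse graphs.

### 5.1 Separating Multiple Conflicts

An ordering has *depth at most $d$* if it splits into consecutive blocks $B_0=\{1\},B_1,\dots,B_d$ such that every vertex outside $B_0$ has a neighbor in an earlier block. A breadth-first ordering of a connected graph has depth at most the diameter.

**Theorem 4** *On a connected bipartite graph with an ordering of depth at most $d$, every Multiple run has at most $n^{2d}$ iterations and width at most $2n^{2d}$.*

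*Proof* Let $V_1,V_2$ be the sides of the graph. Define the position of a non-final iteration as the smallest position of its conflicts. Every prefix of the ordering induces a connected graph, and an iteration has at most two paths. So in an iteration with position $i$, each path agrees on $[1,i-1]$ with one side, and different paths agree with different sides.

The path with conflict $(j,i)$ agrees on $[1,i-1]$ with the side that does not contain $i$. Thus $j$ is the smallest neighbor of $i$, and the labels $l_j,\dots,l_i$ depend only on $i$. By Lemma 3,

$(\ast)$ two iterations with the same position $i$ have different nodes $u_j$ on this path.

Fix $t<d$ with $B_{t+1}\neq\varnothing$, and write $B_0\cup\dots\cup B_t=[1,e]$. An *epoch* is a maximal sequence of consecutive iterations with positions above $e$. Let $P_c$ be the path from the root to layer $e+1$ that spells $V_c\cap[1,e]$ in the current diagram. We claim that $P_c$ takes at most $n$ forms during an epoch.

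The paths $P_1$ and $P_2$ have opposite labels in every layer. Separating a path that begins with one of them therefore leaves the other unchanged. In particular, when a path recorded as beginning with $P_c$ is separated, its recorded beginning is still the current $P_c$. If this separation starts beyond layer $e$, it does not affect $P_c$. Otherwise it keeps $P_c$ up to the starting layer and replaces the rest by tight arcs. This changes $P_c$ only if the replaced part had a non-tight arc. Each change thus lowers the number of non-tight arcs on $P_c$. There are at most $e\le n-1$ changes, which proves the claim.

For $i\in B_{t+1}$ we have $j\le e$, so $u_j$ lies on $P_c$, where $c$ is determined by $i$. By $(\ast)$, an epoch contains at most $n$ iterations with position $i$.

Let $R_t$ be one plus the number of iterations with position in $B_0\cup\dots\cup B_t$. Then $R_0=1$. There are at most $R_t$ epochs, so
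$$R_{t+1}\le R_t+R_t\,n\,|B_{t+1}|\le n^2R_t.$$
The run has $R_d\le n^{2d}$ iterations, and each non-final one adds at most two nodes per layer. □

### 5.2 Separating from the Root

For the Rooted rule there is a bound that holds for all graphs. Call a state $\sigma_g(I)$ *live* if $I$ is a part in some partition of $[1,g-1]$ into $\chi(G)$ possibly empty independent sets.

**Theorem 5** *If every layer has at most $L$ live states, then every Rooted run has width at most $L+1$. In particular, on a connected bipartite graph with a breadth-first, Dsatur or Max-Connected-Degree ordering, every Rooted run has width at most $3$.*

*Proof* Let the separated path spell $X$ and have position $i$. No path has a conflict at a smaller position. So for $g\le i$, the at most $\chi(G)$ paths partition $[1,g-1]$ into independent sets. Since $s=1$, we have $S(w_g)=\sigma_g(X)$, which is live.

In the three orderings named, every prefix is connected. It has a unique partition into two possibly empty independent sets, so $L\le2$. □

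**Corollary 1** *Fix $\Delta$ and $\gamma>0$, and let $G$ be a bipartite $(\Delta,\gamma)$-expander. Under every ordering, every exact diagram of $G$ has size $2^{\Omega(n)}$. Under every breadth-first ordering, every Multiple run has size $2^{O(\log^2 n)}$ and every Rooted run has size $O(n)$.*

*Proof* A ball with at most $n/2$ vertices grows by a factor of at least $1+\gamma/\Delta$ when its radius increases by one. Hence $G$ has diameter $O(\log n)$. Apply Lemma 1 and Theorems 4 and 5. □

## 6 Unfavorable Orderings

It remains to explain why Theorem 2 excludes some orderings. The next lemma gives a strategy for an adversarial solver. One path explores new states, while a second path through the initial nodes covers the remaining vertices.

**Lemma 7** *Let $p$ be a neighbor of vertex $1$, and suppose that $Q=[2,p-1]\setminus N(\{1\})$ is independent. Then some Single run creates all states $\sigma_p(\{1\}\cup Y)$ with $Y\subseteq Q$, and does so in iterations where (F) has value at most $2$. If $Q=[2,p-1]$, the same holds for Multiple and Rooted.*

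*Proof* We maintain two properties: the arcs leaving $o_2,\dots,o_n$ are unchanged, and every non-tight arc ends at an initial node. The 0-arc of the root is tight, so it never changes either.

Suppose that for some $Y\subseteq Q$, the path from the root to layer $p$ spelling $\{1\}\cup Y$ has a non-tight arc. Let the first such arc leave layer $g<p$. It ends at $o_{g+1}$. Let $P$ follow this path to $o_{g+1}$ and then take only 1-arcs, and let $X$ be the set it spells. The nodes of $P$ in layers $2,\dots,g$ have states that omit $p$, so they are not initial.

Since $p\in X$, there is a smallest neighbor $i$ of vertex $1$ in $X$, and $g<i\le p$. The vertices of $X$ below $i$ lie in the independent set $\{1\}\cup Q$. Thus $P$ has conflict $(1,i)$.

In the first iteration $g=1$, and $P$ alone is the optimal flow. By Lemma 3, no path spells $V$ afterwards, so (F) has value at least $2$. In later iterations, let $P'$ be the path through the initial nodes that spells $V\setminus X\subseteq[2,g]$. Then $P+P'$ is an optimal flow, and we choose it. The greedy decomposition finds $P$ first: it takes the 1-arc at the root, has no choice until $o_{g+1}$, and takes all 1-arcs from there.

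Hence Single separates $P$ from layer $1$. If $Q=[2,p-1]$, then $P'$ has no conflict, so the other two rules do the same.

In this separation, the states of $w_2,\dots,w_i$ omit $p$, so these nodes are not initial. New nodes occur only beyond layer $g$, and they copy their arcs from initial nodes. Both properties are preserved. Each such iteration makes a further arc tight, so eventually the paths for all $Y$ are tight up to layer $p$. They end at the required states. □

*Example 1* The proof of Theorem 7 in [6] orders a path $v_1\dots v_n$ by listing the $\lfloor n/3\rfloor$ vertices $v_1,v_4,v_7,\dots$ first and the others arbitrarily. If $v_2$ comes next, Lemma 7 gives a run of width at least $2^{\lfloor n/3\rfloor-1}$.

The same obstruction is present in every graph with a large exact diagram.

**Theorem 6** *Fix one of the three rules, and suppose that every run on $G$ under every ordering has width at most $W$. Then under every ordering the reduced exact diagram has width at most*
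$$\min\Big\{(nW+1)^{\chi(G)},\ \sum_{0\le t\le1+\log_2W}\binom nt\Big\}.$$
*In particular, if the reduced exact diagram has width $2^{\Omega(n)}$ under some ordering, then $W=2^{\Omega(n)}$.*

*Proof* Let $I$ be independent and let $a\in I$ have a neighbor. Order $a$ first, then the rest of $I$, then a neighbor of $a$, and then the other vertices. Put $p=|I|+1$. For $X\subseteq I$ we have $N(X)\subseteq[p,n]$, so $\sigma_p(X)$ determines $N(X)$. Lemma 7 gives
$$\big|\{N(X): a\in X\subseteq I\}\big|\le W. \tag{2}$$

Summing over $a$ and counting the empty neighborhood, the subsets of an independent set have at most $nW+1$ distinct neighborhoods. Every vertex set is a union of subsets of the $\chi(G)$ classes of an optimal coloring. A state in a given layer is determined by the neighborhood of such a set, which proves the first bound.

For the second bound we use the counting idea of [12]. Fix an ordering, and for each state in layer $g$ choose an inclusion-minimal independent set $I\subseteq[1,g-1]$ that produces it. Each vertex of $I$ has a neighbor adjacent to no other vertex of $I$. Distinct subsets of $I$ therefore have distinct neighborhoods. If $I\ne\varnothing$, then (2) gives $2^{|I|-1}\le W$. Counting the possible sets $I$ proves the bound.

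Finally, the sum can be $2^{\Omega(n)}$ only if $\log_2W=\Omega(n)$. □

For fixed chromatic number, a guarantee for all orderings and all runs thus allows only a polynomial gap. For $\chi(G)\ge3$ no primal heuristic changes this, because the lower bound stays at most $2$ while Lemma 7 builds its nodes.

Lemma 7 also gives a worst-case counterpart to the experiment of [6, Section 7.3], in which separating multiple conflicts was faster than separating one.

**Corollary 2** *For every $m\ge1$ there is an ordered tree on $n=3m+2$ vertices on which every Multiple run has at most $n^6$ iterations, while some Single run has at least $2^m$.*

*Proof* Attach to a vertex $z$ a leaf $z'$ and $m$ paths $z\,a_t\,b_t\,c_t$. Use the ordering
$$z\mid a_1,\dots,a_m\mid b_1,\dots,b_m\mid z',c_1,\dots,c_m.$$
It has depth at most $3$, so Theorem 4 gives the first claim. Apply Lemma 7 with $p=z'$ and $Q=\{b_1,\dots,b_m\}$. The vertices $c_t$ distinguish the $2^m$ resulting states, and a Single iteration creates at most one of them. □

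## 7 Conclusion

The exponential advantage of iterative refinement needs neither a favorable solver nor a poorly ordered exact diagram. On the graphs of Theorem 2, every run of the original procedure has linear size under the standard heuristics and under most orderings, while every exact diagram is exponential. Theorem 6 shows that no family allows "most orderings" to be replaced by "all orderings", and Theorem 3 determines the largest gap for a common ordering up to a constant factor.

We do not know whether the dependence on depth in Theorem 4 is necessary, or whether similar bounds hold for the linear programming phase.
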